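# Sparse Connections Synchronize Singular Directions in Matrix Factorization Models for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization fits disconnected blocks of observations independently, and its predictions between the blocks depend on the random seed. We ask what happens when the blocks are joined so sparsely that the first learned component already fits every connecting entry. The later components then see disconnected data, although the pattern is connected. We prove that gradient flow from infinitesimal initialization still places the $j$-th singular directions of all blocks in one latent direction, for every $j$. For almost all positive data on a tree of fully observed blocks that satisfy one spectral inequality, we determine every plateau, every transition time and the final matrix. The final matrix is independent of the seed and has minimum rank $\max_p r_p$, where the $r_p$ are the block ranks. Greedy Low-Rank Learning returns rank $1+\sum_p(r_p-1)$ on the same data. We also show that connecting the blocks only briefly, before the output leaves zero, synchronizes them without any positivity or spectral hypothesis.

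## 1 Introduction

An overparameterized model can fit its data in many ways, and the training dynamics selects one. For the model $W=AB$ in matrix completion, Bai, Zhao and Zhang (2024) related this selection to the connectivity of the observed entries. Their connected examples reached minimum rank and agreed with Greedy Low-Rank Learning (GLRL) of Li, Luo and Lyu (2021). On disconnected, fully observed blocks, the result had higher rank and varied with the seed.

We study the boundary between these cases. Consider two fully observed blocks and one extra row with a single observation in each:

$$
\begin{bmatrix}\bullet&\bullet&\star&\star\\ \bullet&\bullet&\star&\star\\ \star&\star&\bullet&\bullet\\ \star&\star&\bullet&\bullet\\ \bullet&\star&\bullet&\star\end{bmatrix}\qquad(\bullet\text{ observed},\ \star\text{ missing}).\tag{1}
$$

The first learned component fits the last row exactly. From then on, the residual consists of two separate blocks, and the loss is indifferent to the latent angle between their second components. **Does connectivity still act after the connecting entries have been fitted?**

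It does. Escaping the origin leaves the unused latent directions at sizes that are distinct powers of the initialization scale. Every block inherits this ordering and takes the latent directions in the same order. Our contributions are the following.

(i) **Training dynamics.** We determine the limiting plateaus and transition times on trees of blocks of any size and number. The transition times depend on the spectrum at the origin (Sec. 5.1).

(ii) **Minimum rank.** We identify which of the infinitely many minimum-rank completions is learned. GLRL misses this rank by an arbitrarily large factor, on open sets of connected data up to null sets (Sec. 5.2).

(iii) **Brief connectivity.** A connection that is removed during the initial plateau yields a completion of both minimum rank and minimum nuclear norm, for almost all real data (Sec. 5.2).

## 2 Related works

**Rank minimization.** Recovery from small initialization is known under restricted isometry (Li, Ma and Zhang, 2018; Stöger and Soltanolkotabi, 2021; Jin et al., 2023). It is also known for randomly sampled incoherent matrices (Kim and Chung, 2023; Ma and Fattahi, 2024). In these settings the data determine the low-rank solution. Jiang, Chen and Ding (2023) treat one fully observed matrix.

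For deterministic patterns, the minimum-rank theorem of Bai et al. (2024) assumes that training reaches an optimum at each rank. Shin and Yun (2026) prove depth-two alignment for two observations in one column, and a low-rank bias on block-diagonal patterns at depth at least three. We know of no earlier result that identifies the depth-two limit on incomplete connected patterns whose minimum-rank completions are non-unique and of arbitrary rank.

**Nonlinear dynamics.** Li et al. (2021) prove that gradient flow follows the first phase of GLRL. Their later phases require each visited critical point to be locally optimal at its rank, which fails in our setting. Our Lemma A.2 refines their escape theorem and the spectral phase of Stöger and Soltanolkotabi (2021). Memory of earlier plateaus is known in diagonal networks (Pesme and Flammarion, 2023; Zhao et al., 2026). Kleinman, Achille and Soatto (2024) and Shin and Yun (2026) show that observations added late can fail to lower the rank. Theorem 3 is a counterpart for observations removed early.

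**Eigenvalue crossings.** Generic simplicity of the spectrum is known for several families of graph matrices (e.g. Poignard, Pereira and Pade, 2017). We need crossings to have codimension two, as in the rule of von Neumann and Wigner (1929), and prove this for every connected graph.

## 3 Preliminaries

**Matrix completion problem.** The observation graph $G$ has the rows and columns as its vertex set $V$, and an edge $ab$ for each observed value $M_{ab}$. Let $\mathcal M$ be its symmetric weighted adjacency matrix, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$ and unit eigenvectors $\omega_j$. "Almost all data" refers to Lebesgue measure on the observed values.

**Matrix factorization model.** Write $W=AB$ and $U=\binom{A}{B^\top}\in\mathbb R^{V\times k}$. Let $J$ be diagonal, equal to $+1$ on row vertices and $-1$ on column vertices. Call $x\in\mathbb R^V$ *balanced* if $x^\top Jx=0$. We use $|\cdot|$ for Euclidean and Frobenius norms.

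**Loss function.** Let $\mathcal L=\frac12\sum_{ab}(W_{ab}-M_{ab})^2$, summed over edges. If $\Pi$ sets all entries off the edges to zero, gradient flow is

$$
\dot U=R(U)U,\qquad R(U)=\mathcal M-\Pi(UU^\top),\qquad U(0)=\alpha U_0.\tag{2}
$$

It conserves $U^\top JU$ and satisfies $\frac{d}{dt}|U|\le\theta_1|U|$. We write $W_\alpha(t)$ for its output and $L=\log(1/\alpha)$.

## 4 Block trees and synchronized completions

A *block* is a fully observed submatrix. We consider blocks $M_1,\dots,M_m$ on disjoint rows and columns, with singular value decompositions $M_p=\sum_{j\le r_p}\sigma_{pj}u_{pj}v_{pj}^\top$. Singular vectors are extended by zero. Put $r=\max_p r_p$, and assume the width satisfies $k\ge r$.

**Definition 1 (Block Tree).** A connected pattern is a *block tree* if it has $m\ge1$ such blocks, each at least $2\times2$, and every remaining edge is a bridge with an endpoint outside all blocks. (A bridge is an edge whose removal disconnects $G$.) Let $\ell\ge2$ be the least distance between two blocks, with $\ell=\infty$ if $m=1$.

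Pattern (1) is a block tree with $\ell=2$. The pattern of the connected example $M_3$ of Bai et al. (2024) is a block tree with $m=1$.

**Definition 2 (Synchronized Sum).** For signs $\varepsilon_{pj}$ and a set $\mathcal I$ of pairs $(p,j)$, put

$$
\operatorname{Sync}(\mathcal I)=\sum_j\Big(\sum_{p:(p,j)\in\mathcal I}\varepsilon_{pj}\sqrt{\sigma_{pj}}\,u_{pj}\Big)\Big(\sum_{p:(p,j)\in\mathcal I}\varepsilon_{pj}\sqrt{\sigma_{pj}}\,v_{pj}\Big)^{\!\top}.
$$

Take positive data on a block tree. The leading singular vectors of each block are positive. Rescaling them along the tree gives a unique rank-one matrix $W_1$ that equals $\sigma_{p1}u_{p1}v_{p1}^\top$ on each block and fits every bridge. Let $z\in\mathbb R^V$ be its positive balanced factor.

## 5 Theoretical analysis of training dynamics and implicit regularization

Until Theorem 3, the pattern is a block tree, the data are positive and the blocks have full rank.

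### 5.1 Characterization of training dynamics

**Proposition 1 (Rank-One Stage).** (Proof in Appendix A.1.) The width-one Hessian $H=\nabla^2\mathcal L(z)$ is positive semidefinite with kernel $\mathbb RJz$. Let $\mu$ be its least positive eigenvalue. Every positive balanced width-one trajectory with loss below $\mathcal L(0)$ converges to $z$, with error $O(e^{-\nu t})$ for each $\nu<\mu$.

Put $\psi_{pj}=(u_{pj},v_{pj})/\sqrt2$, $\Psi_p=[\psi_{p2},\dots,\psi_{pr_p}]$ and $\Lambda_p=\operatorname{diag}(\sigma_{p2},\dots,\sigma_{pr_p})$.

**Proposition 2 (Decoupling on a Connected Pattern).** (Proof in Appendix A.2.) The affine space

$$
\mathcal N=\Big\{\big[\,z,\ \textstyle\sum_p\Psi_pP_p\,\big]:P_p\in\mathbb R^{(r_p-1)\times(k-1)}\Big\}
$$

is invariant under (2). On it, the blocks evolve independently:

$$
\dot P_p=Z_pP_p,\qquad Z_p=\Lambda_p-\tfrac12P_pP_p^\top.
$$

On $\mathcal N$, each $P_p$ can be multiplied on the right by its own orthogonal matrix. The completion therefore depends on how the trajectory approaches $\mathcal N$. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest $\sigma_{pj}$ with $j\ge2$.

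**Assumption 1 (Spectral Inequality).**

$$
\lambda_-+\ell\min(\mu,\lambda_+)>\lambda_+\,\frac{\theta_1-\theta_r}{\theta_1-\theta_2}.
$$

This is an open condition that can be checked from the data alone.

**Proposition 3 (Scope of the Assumption).** (Proof in Appendix A.8.)

(i) Assumption 1 always holds when $m=1$. When $r=2$, it is equivalent to $\lambda_+-\lambda_-<\ell\mu$.

(ii) It holds on a nonempty open set of data on every block tree.

(iii) Any positive full-rank blocks can be joined into a block tree on which it holds.

**Theorem 1 (Synchronized Traversal).** (Proof in Appendix A.7.) For almost all data satisfying Assumption 1, there are signs $\varepsilon_{pj}$, depending only on the data, with the following property. Put

$$
\tau_{pj}=\frac1{\theta_1}\Big(1+\frac{\theta_1-\theta_j}{\sigma_{pj}}\Big),\qquad 2\le j\le r_p.
$$

For almost every $U_0$, and every $\tau>0$ other than $1/\theta_1$ and the $\tau_{pj}$,

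$$
\lim_{\alpha\to0}W_\alpha(\tau L)=
\begin{cases}0,&\tau<1/\theta_1,\\ W_1+\operatorname{Sync}\{(p,j):j\ge2,\ \tau_{pj}<\tau\},&\tau>1/\theta_1.\end{cases}
$$

*Proof sketch.* After the first escape, latent direction $j$ has size of order $\alpha^{1-\theta_j/\theta_1}$. The trajectory then stays near $\mathcal N$, and influence between blocks must pass through $\ell$ small bridge residuals. Each block takes the latent directions in order of size, provided certain determinants are nonzero. These determinants are analytic in the data away from eigenvalue crossings. Connectivity makes the crossings a set of codimension two, so we can continue analytically to data dominated by one block, where the determinants are nonzero.

**Remark.** Of the $\sum_p(r_p-1)$ later transitions, only $r-1$ raise the rank. The others reuse a latent direction opened by another block. The saddles they leave are not second-order stationary at their rank, so Assumption 2 of Bai et al. (2024) fails on connected data. Modes are also learned in increasing order of $(\theta_1-\theta_j)/\sigma_{pj}$, so the next mode need not be the top singular direction of the residual.

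### 5.2 Implicit regularization analysis

**Theorem 2 (Minimum Rank).** (Proof in Appendix A.7.) In the setting of Theorem 1,

$$
\lim_{\alpha\to0}\lim_{t\to\infty}W_\alpha(t)=W_1+\operatorname{Sync}\{(p,j):2\le j\le r_p\}.
$$

This completion does not depend on the seed or the width. Its rank is $r$, the minimum possible.

GLRL repeatedly appends to $U$ a small multiple of the top eigenvector of $R(U)$ and runs gradient flow to convergence.

**Corollary 1 (Separation from GLRL).** (Proof in Appendix A.7.) If the $\sigma_{pj}$ are distinct, GLRL returns $W_1+\sum_p\sum_{j\ge2}\sigma_{pj}u_{pj}v_{pj}^\top$, of rank $1+\sum_p(r_p-1)$.

For example, take the analogue of (1) with $m$ blocks. On almost all of a nonempty open set of data, gradient flow learns rank $2$ and GLRL learns rank $m+1$.

The last result shows how little of the training period needs the connection. It allows arbitrary connecting entries, including a single entry that joins two blocks directly.

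**Theorem 3 (Brief Connectivity Suffices).** (Proof in Appendix A.7.) Let $G$ be any connected pattern containing disjoint blocks $M_1,\dots,M_m$. Train on $G$ until time $T_\alpha$, where $T_\alpha\to\infty$ and $T_\alpha\le L/(2\theta_1)$. Afterwards train on the blocks alone. For almost all real data and almost every $U_0$,

$$
\lim_{\alpha\to0}\lim_{t\to\infty}W_\alpha(t)=\operatorname{Sync}\{(p,j):1\le j\le r_p\},
$$

where $\varepsilon_{p1}\cdots\varepsilon_{pj}=\operatorname{sign}\det[\langle\psi_{pi},\omega_{i'}\rangle]_{i,i'\le j}$. Among completions of the blocks, this matrix minimizes both rank and nuclear norm.

The output is $O(\alpha)$ throughout the period in which the connecting entries are used.

## 6 Conclusion and future work

On block trees, connectivity determines the relative orientation of components that are learned long after the connecting entries have been fitted. The information is carried by the ordering of latent directions created at the origin. GLRL discards that ordering, and so misses the minimum rank.

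We do not know whether Theorem 2 holds without Assumption 1. Permanent bridges that join two blocks directly are also not covered, because $\mathcal N$ is then not invariant. All our results are limits as $\alpha\to0$, and we have not quantified how small $\alpha$ must be.

## A Proofs of Theoretical Results

Constants $c,C>0$ do not depend on $\alpha$. Derivatives of norms and extreme eigenvalues are taken almost everywhere. We use two facts about gradient flows of real-analytic functions. Bounded trajectories converge (Łojasiewicz; see Kurdyka, 1998), and local minimizers are Lyapunov stable (Absil and Kurdyka, 2006).

### A.1 The Rank-One Stage

*Proof of Proposition 1.*

**Hessian.** Write $z=(a_pu_{p1},b_pv_{p1})$ on block $p$, so $a_pb_p=\sigma_{p1}>\sigma_{p2}$. For $\xi\in\mathbb R^V$, let $f_p$ and $g_p$ be its coordinates along $(u_{pj})_{j\ge2}$ and $(v_{pj})_{j\ge2}$. We have $H=H_0-R(z)$, where

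$$
\xi^\top H_0\xi=\sum_{ab}(z_a\xi_b+z_b\xi_a)^2\ge\sum_p\big(b_p^2|f_p|^2+a_p^2|g_p|^2\big),\qquad \xi^\top R(z)\xi=2\sum_pf_p^\top\Lambda_pg_p.
$$

Hence

$$
H\succeq\big(1-\max_p\sigma_{p2}/\sigma_{p1}\big)H_0.\tag{3}
$$

Connectivity gives $\ker H_0=\mathbb RJz$. Also $R(z)Jz=0$, so $\ker H=\mathbb RJz$.

**Boundedness.** Positivity is preserved, since $\dot x_a\ge-|x|^2x_a$. Consider a nonconstant trajectory with limiting loss $\mathcal L_\infty$. We adapt the curve-selection proof of the Łojasiewicz inequality. Put $\phi_a(x)=-x_a\partial_a\mathcal L=\sum_bR_{ab}x_ax_b$ and

$$
\Phi(\epsilon)=\inf\{|\phi(x)|:x>0,\ \mathcal L(x)=\mathcal L_\infty+\epsilon\}.
$$

For small $\epsilon>0$, semialgebraic choice gives a curve $x(\epsilon)$ in these level sets with $|\phi|\le\Phi(\epsilon)+\epsilon$. By Puiseux expansion, $x_a\asymp\epsilon^{n_a}$ and $\epsilon x_a'/x_a=n_a+O(\epsilon^{\vartheta})$, for rationals $n_a$ and some $\vartheta\in(0,1)$.

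On each edge $x_ax_b$ is bounded, so $n_a+n_b\ge0$. If $n_a+n_b>0$, then $R_{ab}\to M_{ab}>0$. Therefore, for small $\epsilon$,

$$
\sum_an_a\phi_a=\sum_{ab}(n_a+n_b)R_{ab}x_ax_b\ge0.
$$

Differentiating $\mathcal L(x(\epsilon))=\mathcal L_\infty+\epsilon$ now gives $\epsilon\le C\epsilon^\vartheta|\phi|$. Thus $\Phi(\epsilon)\ge c\epsilon^{1-\vartheta}$.

Along the flow, $-\dot{\mathcal L}\ge|\phi|^2/|x|^2$. So for large $t$,

$$
\Big|\frac d{dt}\log|x|\Big|\le\frac{C|\phi|}{|x|^2}\le C(-\dot{\mathcal L})(\mathcal L-\mathcal L_\infty)^{\vartheta-1}.
$$

The right side is integrable, so $x$ is bounded.

**The limit.** Every limit point is a nonzero, nonnegative, balanced critical point. If $x_a=0$ there, then $\sum_bM_{ab}x_b=0$, so all neighbors of $a$ vanish too. By connectivity, the point is positive.

Summing $J_{aa}\phi_a=0$ over one side of a bridge shows that its residual vanishes. On each block the point is then a positive singular pair, which is the leading pair by Perron–Frobenius. So the point is $z$. The rate follows by linearizing on the invariant quadric $x^\top Jx=0$, whose tangent space at $z$ is $(Jz)^\perp$. ∎

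### A.2 The Invariant Manifold and Its Stability

*Proof of Proposition 2.* Let $\bar U\in\mathcal N$. Each bridge has an endpoint at which all columns of $\bar U$ but the first vanish, so its residual is zero. Computing the block residuals gives

$$
\bar R:=R(\bar U)=\sum_p\bar R_p,\qquad \bar R_p=\Psi_pZ_p\Psi_p^\top-J\Psi_pZ_p\Psi_p^\top J.\tag{4}
$$

The vectors $z$, $\psi_{pj}$ and $J\psi_{pj}$, for $j\ge2$, are mutually orthogonal. Hence $\bar Rz=0$ and $\bar R\Psi_p=\Psi_pZ_p$. ∎

For general $U=[x,Y]$, put

$$
\xi=x-z,\qquad P_p=\Psi_p^\top Y,\qquad Y_\perp=Y-\sum_p\Psi_pP_p,\qquad \Delta=[\xi,Y_\perp].
$$

Then $\bar U=U-\Delta$ is the orthogonal projection of $U$ onto $\mathcal N$.

**Lemma A.1 (Stability Through All Transitions).** Let $T\ge1$ and let $\epsilon T$ be sufficiently small. Suppose that initially $|\Delta|\le\epsilon$ and all $Z_p\succeq0$. Then for a time $T$,

$$
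|\Delta|\le C\epsilon,\qquad Z_p\succeq-C\epsilon^2T\,I,\qquad \dot P_p=Z_pP_p+O(\epsilon^2).
$$

*Proof.* Work while $|\Delta|\le C_1\epsilon$ and all $Z_p\succeq-I$, with $C_1$ chosen below. In this region $U$ is bounded.

Since $\mathcal N$ is invariant and the Hessian is symmetric, the Hessian at $\bar U$ preserves the normal space of $\mathcal N$. Thus $\dot P_p=Z_pP_p+O(|\Delta|^2)$, and

$$
\dot Z_p=-\tfrac12\big(Z_pP_pP_p^\top+P_pP_p^\top Z_p\big)+O(|\Delta|^2).
$$

When the least eigenvalue of $Z_p$ is negative, its derivative is at least $-C|\Delta|^2$. So $Z_p\succeq-\zeta I$, where $\zeta=CC_1^2\epsilon^2T$.

Next, writing $\bar U_a,\Delta_a$ for rows,

$$
\nabla^2\mathcal L(\bar U)[\Delta,\Delta]=\sum_{ab}\big(\langle\bar U_a,\Delta_b\rangle+\langle\Delta_a,\bar U_b\rangle\big)^2-\operatorname{tr}(\Delta^\top\bar R\Delta).
$$

In the first sum, keep only the components of each block along $u_{pj}v_{p1}^\top$ and $u_{p1}v_{pj}^\top$, for $j\ge2$. By (4), the expression is at least

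$$
\sum_p\big(|b_pf_p+P_pw_p|^2+|a_pg_p+P_pw_p'|^2-2f_p^\top Z_pg_p\big)-\zeta|\Delta|^2,
$$

for vectors with $|w_p|,|w_p'|\le|\Delta|$.

Put $|f|_p^2=f^\top(Z_p+\zeta I)f$. We have the three inequalities

$$
|f|^2\ge\frac{|f|_p^2}{\sigma_{p2}+\zeta},\qquad |f+g|_p^2\ge(1-c)|f|_p^2-\frac{|g|_p^2}{c},\qquad b_p^2|f|_p^2+a_p^2|g|_p^2\ge2\sigma_{p1}|f|_p|g|_p.
$$

Fix $c$ so small that $(1-c)\sigma_{p1}>\sigma_{p2}+\zeta$ for small $\zeta$. The cross term is then absorbed, and

$$
\nabla^2\mathcal L(\bar U)[\Delta,\Delta]\ge-C\Big(\zeta+\sum_p\operatorname{tr}P_p^\top(Z_p+\zeta I)P_p\Big)|\Delta|^2.
$$

Each trace equals $\frac12\frac d{dt}|P_p|^2+O(\zeta+|\Delta|^2)$. Since $\nabla\mathcal L(\bar U)\perp\Delta$, it follows that

$$
\frac d{dt}\log|\Delta|\le C\frac d{dt}\sum_p|P_p|^2+C(\zeta+|\Delta|).
$$

The integral of the right side is at most $C+C(\zeta+C_1\epsilon)T$, with $C$ independent of $C_1$. Take $C_1>e^{C+1}$ and then $\epsilon T$ small. The trajectory cannot leave the region. ∎

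### A.3 Escaping from the Origin

Assume $\theta_1>\dots>\theta_r>\max(\theta_{r+1},0)$. For almost every $U_0$, the vectors $U_0^\top\omega_1,\dots,U_0^\top\omega_r$ are independent.

By Gram–Schmidt, change the latent basis so that column $j$ of $U_0$ is orthogonal to $\omega_i$ for $i\le\min(j-1,r)$, and has component $c_j>0$ along $\omega_j$ for $j\le r$. This does not change $W$. Shift time so that training starts at $t_0$, where $e^{\theta_1t_0}=\alpha c_1$. Put

$$
\eta_j=\alpha c_je^{-\theta_jt_0}\asymp\alpha^{\gamma_j},\qquad\gamma_j=1-\theta_j/\theta_1.
$$

Define $y_1,\dots,y_r$ by $y_j=O(e^{\theta_jt})$ as $t\to-\infty$ and

$$
y_j(t)=e^{\theta_jt}\omega_j-\int_{-\infty}^te^{(t-s)\mathcal M}\,\Pi(y_1y_1^\top)\,y_j\,ds.\tag{5}
$$

Since $\theta_1+\theta_j>0$, contraction gives unique solutions near $-\infty$. They extend to all times by $\dot y_j=R(y_1)y_j$.

**Lemma A.2 (Ordering of Latent Directions).** On any pattern, for fixed $t$,

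$$
U(t)e_j/\eta_j\to y_j(t)\quad(j\le r),\qquad U(t)e_j=o(\eta_r)\quad(j>r).
$$

If instead $t\to-\infty$ and $t-t_0\to\infty$, these columns are $\eta_je^{\theta_jt}(\omega_j+o(1))$ and $o(\eta_re^{\theta_rt})$, respectively.

*Proof.* We have $|U(t)|\le Ce^{\theta_1t}$. For $j\le r$, the linear term in Duhamel's formula for $Ue_j$ is

$$
\eta_je^{\theta_jt}\big(\omega_j+O(e^{-(\theta_j-\theta_{j+1})(t-t_0)})\big).
$$

So $h=e^{-\theta_jt}|Ue_j|/\eta_j$ satisfies $h(t)\le C+C\int_{t_0}^te^{(\theta_1+\theta_j)s}h(s)\,ds$ for $t\le0$. By Grönwall's inequality $h$ is bounded. The nonlinear term is therefore $O(\eta_je^{(2\theta_1+\theta_j)t})$.

By Arzelà–Ascoli and dominated convergence, every subsequential limit of the rescaled columns solves (5). Uniqueness gives convergence for $t\le0$, and continuous dependence extends it to all fixed $t$.

For $j>r$, the same estimate with any $\theta'\in(\max(\theta_{r+1},0),\theta_r)$ gives $|Ue_j|\le C\alpha e^{\theta'(t-t_0)}$ for $t\le0$. This gives the remaining claims. ∎

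For positive data on a block tree, choose $\omega_1>0$. Then $y_1$ is positive and balanced, so $y_1\to z$ by Proposition 1.

Define $T_1$ by $\eta_2e^{\lambda_+T_1}=1/L$, so $T_1\sim\gamma_2L/\lambda_+$. Let $T=\tau_*L$ for any large fixed $\tau_*$, and write $t^\circ=\min(t,T_1)$.

**Lemma A.3 (Approach to $\mathcal N$).** Fix $0<\nu<\min(\mu,\lambda_+)$. There is $t_1$ such that, for small $\alpha$, the following hold on $[t_1,T]$.

(i) $|\Delta(t)|+\int_t^T|\Delta|\le Ce^{-\nu t^\circ}$.

(ii) $|U|\le C$, and $|Ue_j|\le C\eta_{\min(j,r)}e^{\lambda_+t}$ for $j\ge2$ and $t\le T_1$.

(iii) $Z_p\succeq-\zeta I$ with $\zeta T\to0$, and $\int_{t_1}^t\lambda_{\min}(Z_p)\ge\lambda_-t^\circ-C$.

*Proof.* Take $\nu<\nu'<\min(\mu,\lambda_+)$. For $t\le T_1$ put $\beta=\eta_2e^{\lambda_+t}\le1/L$ and $h=|Y_\perp|/\beta$. The constant $C_0=2\sup_{t\ge0}e^{-\lambda_+t}|y_2(t)|$ is finite, because $R(y_1)-R(z)$ is integrable. Work while $|Y|\le C_0\beta$ and $|\xi|$ is below a small constant. Then $Z_p\succ0$.

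We use three facts.

- The conserved quantity $x^\top Jx$ is $O(\alpha^2)$. So the component of $\xi$ along $Jz$ is $O(|\xi|^2+\alpha^2)$.
- By (4), $(\bar R-R(z))z=0$. So $|\Pi(YY^\top)x|\le C\beta^2(|\xi|+h)$.
- The matrix $\bar R$ preserves the orthogonal complement of the columns of the $\Psi_p$, and is negative semidefinite there.

For each column $y$ of $Y$, these give

$$
\begin{aligned}
\tfrac d{dt}|\xi|&\le-\mu|\xi|+C\big(|\xi|^2+\alpha^2+\beta^2(|\xi|+h)\big),\\
\dot h&\le-\lambda_+h+C(|\xi|+\beta^2h),\\
\tfrac d{dt}|y|&\le(\lambda_++C|\xi|+C\beta^2)|y|.
\end{aligned}
$$

For small $c$, the function $\Theta=|\xi|+ch$ thus satisfies $\dot\Theta\le-\nu'\Theta+C\alpha^2$. By Lemma A.2, choosing $c$ small and then $t_1$ large makes $\Theta(t_1)$ as small as we wish. Then $|\xi|$ stays small and $C\int(|\xi|+\beta^2)<\frac12$. Since $|Y(t_1)|\le(C_0/2+o(1))\beta(t_1)$, the trajectory stays in the region until $T_1$.

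As $\alpha^2\le e^{-\nu'T_1}$, we obtain $|\Delta|\le Ce^{-\nu't}$ and the column bounds for $t\le T_1$. On $[T_1,T]$, apply Lemma A.1 with $\epsilon=Ce^{-\nu'T_1}$. This is at most a positive power of $\alpha$, and $Te^{-\nu'T_1}=O(e^{-\nu T_1})$. All three claims follow. ∎

### A.4 Isolating One Block

Fix $p$ and drop it from $\Psi_p,\Lambda_p,Z_p$. Let $R'$ be $R(U)$ with the rows and columns indexed by the other blocks set to zero. We use a standard Riccati decoupling, solving backward

$$
\dot\chi=(\chi R'\Psi)\chi-\chi R',\qquad\chi(T)=\Psi^\top.\tag{6}
$$

**Lemma A.4 (Effective Equation).** After increasing $t_1$, the matrix $Q=\chi Y$ satisfies, on $[t_1,T]$,

$$
\dot Q=\big(\Lambda-\tfrac12QQ^\top+E\big)Q+F.\tag{7}
$$

Here $|Q-P_p|+|E|\le Ce^{-\nu t^\circ}$, and $|Fv|\le Ce^{-\ell\nu t^\circ}|Yv|$ for all $v$. If $m=1$, then $F=0$.

*Proof.* Equation (6) preserves $\chi\Psi=I$, and $R'=\bar R_p+O(|\Delta|)$. Put $\kappa=\chi-\Psi^\top$. While $|\kappa|\le1$,

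$$
\chi R'\Psi=Z+O(|\Delta|),\qquad\dot\kappa=Z\kappa+\kappa J\Psi Z\Psi^\top J+O(|\Delta|).
$$

By Lemma A.3(iii), the linear part has a bounded backward propagator. So $|\kappa(t)|\le C\int_t^T|\Delta|\le Ce^{-\nu t^\circ}$, which is below $1$ when $t_1$ is large.

The column $\chi_a$ vanishes if $a$ lies in another block. If $a$ lies outside all blocks, then

$$
\dot\chi_a=(Z+O(|\Delta|))\chi_a-\sum_bR'_{ba}\chi_b,\qquad\chi_a(T)=0.
$$

Each edge in this sum is a bridge, so its residual is $O(|\Delta|)$. By induction on $i$, we get $|\chi_a|\le Ce^{-i\nu t^\circ}$ whenever $a$ has distance at least $i$ from block $p$.

Finally, $\dot Q=(\chi R'\Psi)Q+F$ with $F=\chi(R-R')Y$. Each nonzero term of $\chi(R-R')$ is a bridge residual times a column $\chi_a$ at distance at least $\ell-1$. This bounds $F$. Since $Q-P_p=\kappa Y$, replacing $P_p$ by $Q$ in $Z$ gives (7). ∎

**The limiting system.** Apply (6) with $R(y_1)$ in place of $R(U)$, so that $Z=\Lambda$. The same bounds hold for every $\nu<\mu$, with $t^\circ=t$. The difference of two bounded solutions with $\chi\Psi=I$ grows backward at rate at most $Ce^{-\nu t}$.

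Hence, as $T\to\infty$, the solutions converge to the unique such solution $\chi^*$ that tends to $\Psi^\top$. By compactness and this uniqueness, the $\chi$ of Lemma A.4 converges to $\chi^*$ at fixed times as $\alpha\to0$.

Put $S=\chi^*[y_2,\dots,y_{r_p}]$. Then

$$
\dot S=(\Lambda+O(e^{-\nu t}))S+O(e^{(\lambda_+-\ell\nu)t}).
$$

Suppose $\lambda_+-\lambda_-<\ell\mu$, which Assumption 1 implies. The propagator $\Gamma$ of the homogeneous part has $|\Gamma^{-1}|\le Ce^{-\sigma_{pr_p}t}$. So $S=\Gamma(S_\infty+o(1))$ for some matrix $S_\infty$.

Let the singular values of the block be distinct, and put $\bar\sigma=\sigma_{p2}+\dots+\sigma_{pj}$. Then $e^{-\bar\sigma t}\wedge^{j-1}\Gamma$ solves an integrable perturbation of a diagonal system with one zero rate and all other rates negative. Consequently there is a number $\delta_{pj}$ such that

$$
e^{-\bar\sigma t}\,Se_1\wedge\dots\wedge Se_{j-1}\ \longrightarrow\ \delta_{pj}\,e_1\wedge\dots\wedge e_{j-1}.\tag{8}
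$$

If $\delta_{pr_p}\ne0$, then $S_\infty$ is invertible and $\sigma_{\min}(S(t))\ge ce^{\sigma_{pr_p}t}$ for large $t$.

### A.5 Dynamics Within One Block

**Lemma A.5 (Directions Are Taken in Order).** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\rho)$ with $\lambda_1>\dots>\lambda_\rho>0$. Let $D=\operatorname{diag}(d_1,\dots,d_\rho,d_\rho,\dots,d_\rho)$ be positive, with $d_1\to0$ and $d_{i+1}/d_i\to0$ for $i<\rho$ as $\alpha\to0$. Let $Q$ solve (7) on $[t_1,T]$, where $T\to\infty$, and put

$$
n(t)=\exp\int_{t_1}^t\lambda_{\min}\big(\Lambda-\tfrac12QQ^\top\big).
$$

Assume the following.

(a) For fixed $t$, $QD^{-1}\to[S(t),0]$. As $t\to\infty$, $\sigma_{\min}(S)\ge ce^{\lambda_\rho t}$, and there are nonzero $\pi_i$ with

$$
e^{-(\lambda_1+\dots+\lambda_i)t}Se_1\wedge\dots\wedge Se_i\to\pi_1\cdots\pi_i\,e_1\wedge\dots\wedge e_i.
$$

(b) $\displaystyle\lim_{t'\to\infty}\limsup_{\alpha\to0}\int_{t'}^T\big(|E|+|FD^{-1}|/n\big)\,dt=0$.

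Then, if $t_\alpha\to\infty$ slowly enough, uniformly on $[t_\alpha,T]$,

$$
Q=\Big[\operatorname{diag}\Big(\operatorname{sign}(\pi_i)\big((2\lambda_i)^{-1}+(\pi_id_ie^{\lambda_it})^{-2}\big)^{-1/2}\Big),\ 0\Big]+o(1).
$$

*Proof.* Write the singular value decomposition as $Q=\sum_is_i\mathsf u_i\mathsf v_i^\top$.

**Initial values.** For fixed $t$,

$$
\frac{\wedge^iQ}{d_1\cdots d_i}\to(Se_1\wedge\dots\wedge Se_i)(e_1\wedge\dots\wedge e_i)^\top.
$$

So at a slowly growing time $t_\alpha$ we have $\mathsf u_i\to e_i$, $\mathsf v_i\to\operatorname{sign}(\pi_i)e_i$ and $s_i\sim|\pi_i|d_ie^{\lambda_it_\alpha}$. We may also arrange that $s_1\to0$, $s_{i+1}/s_i\to0$ and $S^{-1}QD^{-1}\to[I,0]$ at that time.

**Relative size of the perturbation.** Let $\dot\Gamma=(\Lambda-\frac12QQ^\top+E)\Gamma$ with $\Gamma(t_\alpha)=S(t_\alpha)$. Then $\sigma_{\min}(\Gamma)\ge cn$. By (b), $\Gamma^{-1}QD^{-1}=[I,0]+o(1)$ uniformly.

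It follows that $s_\rho\ge cnd_\rho$, and that $n|Dv|\le C(|Qv|+s_\rho)$ for unit vectors $v$. Hence there is a function $\epsilon(t)$ with

$$
|(EQ+F)v|\le\epsilon(t)\,(|Qv|+s_\rho),\qquad\int_{t_\alpha}^T\epsilon\to0.\tag{9}
$$

**Singular vectors.** Put $N_{ij}=\mathsf u_i^\top\Lambda\mathsf u_j$ and $h=|N-\Lambda|$. Fix $\vartheta<1$ above all ratios $\lambda_{i+1}/\lambda_i$. Work while $h$ is small and $s_{i+1}^2\le\vartheta s_i^2$. Differentiating the decomposition and using (9) gives, for $i\ne j$,

$$
\mathsf u_i^\top\dot{\mathsf u}_j=\frac{s_i^2+s_j^2}{s_j^2-s_i^2}N_{ij}+O(\epsilon),\qquad
\mathsf v_i^\top\dot{\mathsf v}_j=\frac{2s_is_j}{s_j^2-s_i^2}N_{ij}+O(\epsilon).
$$

The component of $\dot{\mathsf v}_j$ in $\ker Q$ is also $O(\epsilon)$. Using the Lyapunov function of Brockett (1991), $h^2=2|\Lambda|^2-2\operatorname{tr}(\Lambda N)$, we find

$$
\frac d{dt}h^2=-4\sum_{i<j}(\lambda_i-\lambda_j)\frac{s_i^2+s_j^2}{s_i^2-s_j^2}N_{ij}^2+O(\epsilon h).
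$$

Since $N$ is isospectral to $\Lambda$, the diagonal of $N-\Lambda$ is $O(h^2)$. Thus $\dot h\le-ch+C\epsilon$, so $\sup h\to0$ and $\int h\to0$. All singular vectors therefore move by $o(1)$ in total.

**Singular values.** We have $\frac d{dt}s_i^{-2}=1-2(\lambda_i+O(h+\epsilon))s_i^{-2}$. Therefore

$$
\lambda_is_i^{-2}=(1+o(1))\Big(\tfrac12+\big(\lambda_is_i(t_\alpha)^{-2}-\tfrac12\big)e^{-2\lambda_i(t-t_\alpha)}\Big).
$$

The last bracket is nondecreasing in $i$. So $s_{i+1}^2/s_i^2\le(1+o(1))\lambda_{i+1}/\lambda_i<\vartheta$, and the trajectory stays in the region. Substituting the initial values proves the lemma. ∎

### A.6 Connectivity and Transversality

**Lemma A.6 (Non-Crossing).** On any graph, the edge weights for which $\mathcal M$ has a positive eigenvalue of multiplicity at least three form a semialgebraic set of codimension at least two. On a connected graph, the same holds for multiplicity at least two.

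*Proof.* Suppose the set has codimension at most one. By semialgebraic stratification, it contains a smooth hypersurface $\mathcal H$ on which an eigenvalue $\theta>0$ and its eigenspace vary smoothly. We may take the multiplicity $n\ge2$ and the support $V'\subseteq V$ of the eigenspace to be constant.

Let $\varphi_a\in\mathbb R^n$ be the rows of an orthonormal eigenbasis, and define

$$
\Xi(\dot M)=\sum_{ab}\dot M_{ab}(\varphi_a\varphi_b^\top+\varphi_b\varphi_a^\top).
$$

By first-order perturbation theory, $\Xi$ maps each tangent vector of $\mathcal H$ to $\dot\theta I$. So $\operatorname{rank}\Xi\le2$.

Scaling the edges at a vertex $a$ shows that the range of $\Xi$ contains $2\theta\varphi_a\varphi_a^\top$. The $\varphi_a$ span $\mathbb R^n$, so $\operatorname{rank}\Xi\ge n$. Thus $n=2$, which proves the first claim.

Now let the graph be connected. Since $\operatorname{rank}\Xi=2$, the tangent space of $\mathcal H$ is exactly $\Xi^{-1}(\mathbb RI)$. All $\varphi_a$ lie on two lines, and no edge joins nonzero vectors on different lines, since either failure would give rank three. So the eigenspace has a basis $f,g$ with disjoint, nonadjacent supports.

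By connectivity there is an edge $ab$ with $f_b\ne0$ and $a\notin V'$. The direction that changes only $M_{ab}$ lies in $\ker\Xi$. It is therefore tangent to $\mathcal H$, with $\dot\theta=0$. Differentiating a smooth extension of $f$ along it gives

$$
(\mathcal M-\theta)\dot f=-f_be_a.
$$

The vector $\dot f$ is supported on $V'$ and is independent of $f$ and $g$. Thus $\theta$ has multiplicity at least three for the subgraph induced on $V'$, at every point of $\mathcal H$. This contradicts the first claim. ∎

Among data with full-rank blocks, let $\mathcal X$ be the set where one of $\theta_1,\dots,\theta_r$ is not simple, or some block has a repeated singular value. Interlacing gives $\theta_r>0$. So $\mathcal X$ is relatively closed and, by Lemma A.6, semialgebraic of codimension at least two. Removing it does not disconnect a connected open set.

**Lemma A.7 (Transversality).** On a block tree, $\delta_{pj}\ne0$ for almost all positive data with $\lambda_+-\lambda_-<\ell\mu$.

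*Proof.* Fix $p$ and $j$. Put $w=y_2\wedge\dots\wedge y_j$ and $\psi=\psi_{p2}\wedge\dots\wedge\psi_{pj}$. Let $\bar\lambda$ be the sum of the $j-1$ largest eigenvalues of $R(z)$. Within the positive data with full-rank blocks, define the open sets

$$
\mathcal D_1=\{\lambda_+-\lambda_-<\ell\mu\},\qquad\mathcal D_2=\{\bar\lambda-\bar\sigma<\mu\}.
$$

We have $|w|\le Ce^{\bar\lambda t}$, and both $R(y_1)-R(z)$ and $\chi^*-\Psi^\top$ are $O(e^{-\nu t})$. On $\mathcal D_2\setminus\mathcal X$, the quantity $e^{-\bar\sigma t}\langle\psi,w\rangle$ therefore has an integrable derivative. It differs by $o(1)$ from the leading coordinate in (8). Its limit extends $\delta_{pj}$ to $(\mathcal D_1\cup\mathcal D_2)\setminus\mathcal X$.

**Analyticity.** Near a point of this set, the simple eigenvalues, their eigenvectors and $z$ extend holomorphically to complex data. So do the $y_i$, by Picard iteration in (5).

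On a small complex neighborhood, $y_1$ still enters the basin of $z$ in the invariant quadric $x^\top Jx=0$. The exponential estimates for the limiting system then hold uniformly, with an arbitrarily small loss in each exponent. The inequalities defining $\mathcal D_1$ and $\mathcal D_2$ are strict, so the limits defining $\chi^*$ and $\delta_{pj}$ converge uniformly. Hence $\delta_{pj}^2$, which does not depend on eigenvector signs, is real analytic.

**Deformation.** Start in $\mathcal D_1\setminus\mathcal X$. Multiply the non-leading part of every block by $s$, and decrease $s$ from $1$. Positivity and $z$ are preserved. The Hessian becomes $(1-s)H_0+sH\succeq sH$, so the data stay in $\mathcal D_1$. For small $s$ they lie in $\mathcal D_2$, and they remain there when non-leading parts are shrunk further.

Shrink the non-leading parts of the other blocks until $\bar\lambda=\bar\sigma$. Then scale all entries outside block $p$ toward zero. This keeps $\bar\lambda=\bar\sigma$, so it stays in $\mathcal D_2$.

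Thus the closure of our component of $\mathcal D_1\cup\mathcal D_2$ contains data $M^0$ supported on block $p$, with distinct singular values.

**Nonvanishing near $M^0$.** At $M^0$, the vector $y_1$ is a multiple of $\psi_{p1}$, and $w=e^{\bar\sigma t}\psi$. Fix a large time $t_*$. For data near $M^0$, continuity shows that $w(t_*)$ is nearly parallel to $\psi$, and that $\mathcal L(y_1(t_*))$ is close to $\frac12\sum_{i\ge2}\sigma_{pi}^2$.

By Eckart–Young, this value is the least possible rank-one loss on block $p$ alone, and it has a unique minimizing matrix. Since the loss decreases, $|R(y_1(t))-R(z)|$ is uniformly small for all $t\ge t_*$.

In the induced action of $R(z)$ on $\wedge^{j-1}\mathbb R^V$, the vector $\psi$ is the top eigenvector, with a gap bounded below. So the cone $|w|\le2|\langle\psi,w\rangle|$ is invariant after $t_*$. Inside it,

$$
\frac d{dt}\log|\langle\psi,w\rangle|=\bar\sigma+O\big(|R(y_1)-R(z)|\big).
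$$

The error is integrable, so $\delta_{pj}\ne0$.

Our component remains connected after removing $\mathcal X$, and the analytic function $\delta_{pj}^2$ is not identically zero on it. Its zero set is therefore null. ∎

### A.7 Synchronization and Minimum Rank

*Proof of Theorem 1.* Discard $\mathcal X$ and the null sets of Lemma A.7. By Assumption 1, choose $\nu<\min(\mu,\lambda_+)$ with

$$
(\lambda_-+\ell\nu)\gamma_2>\lambda_+\gamma_r.\tag{10}
$$

In particular, $\lambda_-+\ell\nu>\lambda_+$.

For block $p$, apply Lemma A.5 to the $Q$ of Lemma A.4, with $(d_1,\dots,d_\rho)=(\eta_2,\dots,\eta_{r_p})$. Hypothesis (a) follows from Lemma A.2 and (8), with $\pi_{j-1}=\delta_{pj}/\delta_{p,j-1}$ and $\delta_{p1}=1$.

For (b), the bound $|E|\le Ce^{-\nu t^\circ}$ handles the first term. If $m=1$, then $F=0$. Otherwise, Lemma A.3 gives $n\ge ce^{\lambda_-t^\circ}$. It also gives $|YD^{-1}|\le Ce^{\lambda_+t}$ before $T_1$, and $|YD^{-1}|\le C/\eta_r$ afterwards. Hence

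$$
\int_{t'}^T\frac{|FD^{-1}|}{n}\,dt\le C\int_{t'}^\infty e^{(\lambda_+-\lambda_--\ell\nu)t}dt+\frac{CL}{\eta_r}e^{-(\lambda_-+\ell\nu)T_1}.
$$

The first term vanishes as $t'\to\infty$. The second is $\alpha^{(\lambda_-+\ell\nu)\gamma_2/\lambda_+-\gamma_r+o(1)}$, which vanishes by (10).

Put $\varepsilon_{pj}=\operatorname{sign}(\delta_{pj}/\delta_{p,j-1})$. Since $\Delta$ and $Q-P_p$ tend to zero on $[t_\alpha,T]$, the first column of $U$ is $z+o(1)$ there. For $j\ge2$,

$$
Ue_j=\sum_{p:\,r_p\ge j}\varepsilon_{pj}\Big(\frac1{2\sigma_{pj}}+\Big(\frac{\delta_{pj}}{\delta_{p,j-1}}\eta_je^{\sigma_{pj}t}\Big)^{-2}\Big)^{-1/2}\psi_{pj}+o(1).\tag{11}
$$

Original time $\tau L$ is shifted time $(\tau-1/\theta_1)L+O(1)$. So $\eta_je^{\sigma_{pj}t}$ tends to $0$ if $\tau<\tau_{pj}$, and to $\infty$ if $\tau>\tau_{pj}$. For $\tau<1/\theta_1$, use $|U|\le Ce^{\theta_1t}$. ∎

*Proof of Theorem 2.* Take $\tau_*$ above all $\tau_{pj}$. By (11), $U(T)$ converges to a point of $\mathcal N$ with all $Z_p=0$. This point has zero loss, so it is Lyapunov stable. The trajectory after time $T$ therefore stays within $o(1)$ of it, and converges. The limiting output has rank at most $r$ and contains a block of rank $r$, as does every completion. ∎

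*Proof of Corollary 1.* The first phase starts at a small multiple of $\omega_1$ and ends at $z$, by Proposition 1. By (4), each later phase appends a multiple of an unused $\psi_{pj}$. The new point lies in $\mathcal N$, and all $Z_p$ are diagonal. So only the new column moves, and it converges to $\pm\sqrt{2\sigma_{pj}}\,\psi_{pj}$. The row parts of the final columns are orthogonal, as are their column parts. This gives the stated rank. ∎

*Proof of Theorem 3.* Here $\Psi_p$ and $\Lambda_p$ include the index $j=1$. Let $S_p=\Psi_p^\top[\omega_1,\dots,\omega_{r_p}]$.

The squares of the leading minors of $S_p$ are analytic off $\mathcal X$. Scaling the entries outside block $p$ toward zero preserves full rank, and near the endpoint these squares are close to $1$. As in Lemma A.7, all leading minors are nonzero for almost all data.

Put $d_j=\alpha c_je^{\theta_jT_\alpha}$. By Lemma A.2, at the switch column $j\le r$ of $U$ is $d_j(\omega_j+o(1))$, and later columns are $o(d_r)$. Also $d_1=O(\alpha^{1/2})$. Restart the clock at the switch.

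For the loss on the blocks alone, the space $\{\sum_p\Psi_pP_p\}$ is invariant, with residual (4). The proof of Lemma A.1 applies with $z$ and $\xi$ deleted; its Hessian bound is then simply $-\zeta|\Delta|^2$. So for $t\le\tau_*L$,

$$
|\Delta|\le Cd_1,\qquad \dot P_p=Z_pP_p+O(d_1^2),\qquad n(t)\ge\tfrac12.
$$

Apply Lemma A.5 to $Q=P_p$, with $E=0$ and $S(t)=e^{\Lambda_pt}S_p$. Hypothesis (b) holds because

$$
\frac{Ld_1^2}{d_r}\le CL\alpha e^{(2\theta_1-\theta_r)T_\alpha}\le CL\alpha^{\theta_r/(2\theta_1)}\to0.
$$

For large $\tau_*$, column $j$ of $U(\tau_*L)$ therefore tends to $\sum_{p:r_p\ge j}\varepsilon_{pj}\sqrt{2\sigma_{pj}}\,\psi_{pj}$. Lyapunov stability gives the stated limit, as in Theorem 2.

Its nonzero singular values are $\sum_{p:r_p\ge j}\sigma_{pj}$ for $j\le r$. So its rank is $r$ and its nuclear norm is $\sum_p\|M_p\|_*$. The matrix $\sum_{p,j}u_{pj}v_{pj}^\top$ has operator norm one, and its inner product with any completion is $\sum_p\|M_p\|_*$. Hence this nuclear norm is minimal. ∎

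### A.8 Scope of the Assumption

*Proof of Proposition 3.* Part (i) is immediate. For the other parts, note that the right side of Assumption 1 is below $2\lambda_+$ whenever $\theta_2\le\theta_1/2$.

(ii) Take positive rank-one data with one row so large that $\theta_2<\theta_1/2$. The vector $z$ and the number $\mu>0$ are continuous on all positive data. So nearby data with full-rank blocks have $\lambda_+<\mu$, and the left side exceeds $2\lambda_+$.

(iii) Let $m\ge2$, $q=4m$, and let $n$ be large and odd. Join one column of each block to a new row $o$ by a path of $n$ edges. Attach a new column $o'$ to $o$. Then $\ell=2n$.

Set $z=\sqrt{2\sigma_{p1}}\,\psi_{p1}$ on block $p$, and $z=q^i$ at the $i$-th vertex of each path, so that $z_o=q^n$. Choose $z_{o'}\in[q^n/2,q^n]$ to make $z$ balanced. Give each bridge $ab$ the value $z_az_b$.

The edge $oo'$ gives $\theta_1\ge q^{2n}/2$. Deleting it leaves a matrix with row sums at most $mq^{2n-1}$. By Weyl's inequality, $\theta_2\le q^{2n}/4\le\theta_1/2$.

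Substituting $\xi_a=J_{aa}z_af_a$ gives $\xi^\top H_0\xi=\sum_{ab}z_a^2z_b^2(f_a-f_b)^2$. Cauchy–Schwarz along a path from $a$ to $o$ gives $(f_a-f_o)^2\le Cz_a^{-4}\,\xi^\top H_0\xi$, with $C$ independent of $n$. Hence

$$
\operatorname{dist}(\xi,\mathbb RJz)^2\le\sum_az_a^2(f_a-f_o)^2\le C\Big(\sum_az_a^{-2}\Big)\,\xi^\top H_0\xi.
$$

The sum $\sum_az_a^{-2}$ is bounded uniformly in $n$. By (3), $\mu$ is bounded below, so Assumption 1 holds for large $n$. ∎
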